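# The Limits of Value Enhancement in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value enhancement improves a policy learned offline by fitting its nuisance functions and maximizing a first-order surrogate over a policy class. Shi, Qi, Wang and Zhou (2023) showed that one update reduces the regret from $\varepsilon$ to $\varepsilon^{(2\alpha+1)/(\alpha+1)}$, up to estimation error, when the class contains the optimal policy and a margin condition holds with exponent $\alpha$. We determine the minimax performance of all procedures that use $k$ rounds of fitted Q-functions and visitation distributions, for arbitrary policy classes. Repeated surrogate maximization is rate optimal for every $k$. If the class has approximation error $\Delta$, the regret relative to its best member has a floor of order $\Delta^{(2\alpha+1)/(\alpha+1)}$. Passing this floor can require exponentially many fits in the dimension of the class, even with unlimited trajectories of a fixed length. If the margin condition is imposed at the best in-class policy instead, the optimal order of convergence is $\alpha$ when $\alpha>1$, and no improvement can be guaranteed when $\alpha<1$.

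## 1 Introduction

Offline reinforcement learning (RL) learns a decision rule from data that have already been collected. In medical applications the rule is often restricted to a simple class, and the goal is to find the best member of that class. This search is expensive because the Q-function and the visitation distribution depend on the policy. Each new candidate calls for a new fit.

Shi, Qi, Wang and Zhou (2023) proposed value enhanced policy optimization (VEPO) to avoid most of this cost. It starts from a policy supplied by another algorithm, estimates the first-order term of the value difference, and maximizes that term within a trust region. Their Theorem 2 assumes that the class contains the optimal policy and that a margin condition holds with exponent $\alpha$. It states that an update takes the regret from $\varepsilon$ to $O(\varepsilon^{(2\alpha+1)/(\alpha+1)})$ plus an estimation error. They suggest repeating the update, and remark that the theory extends to classes whose approximation error vanishes quickly enough.

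This leaves two questions. Can another procedure get more from the same number of fits? And how much approximation error can be tolerated?

We answer both. Let $\Delta$ be the approximation error, $\tau$ the accuracy of a fit, and $k$ the number of rounds of fitting. Up to constant factors on $\varepsilon$ and on the whole expression, the minimax regret relative to the best policy in the class is

$$
e\,\big(\Delta^{\alpha/(1+\alpha)}+e^{\alpha}\big),\qquad e=\Delta+\tau+\varepsilon^{(1+\alpha)^{k-1}}. \tag{1}
$$

One fit per round, followed by surrogate maximization, attains this rate. The lower bound allows randomization, any finite number of fits per round, fits of policies outside the class, and arbitrarily many trajectories of a fixed length.

Formula (1) shows where the exponent of Shi et al. is sharp. It is the exact one-round exponent once the class may be misspecified. It also describes a floor, $\Delta^{(2\alpha+1)/(\alpha+1)}$, that repetition does not remove. We show that the same floor appears when the environment is known and the class is searched by maximizing linear objectives. Finally, we ask whether a margin condition at the best in-class policy removes the floor, and find a transition at $\alpha=1$.

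Several lines of work are related. Puterman and Brumelle (1979) identified policy iteration with Newton's method. Farahmand (2011) and Hu, Kallus and Uehara (2021) showed that a greedy policy turns a Q-function error $e$ into regret $e^{1+\alpha}$. The upper bound in (1) for $\Delta=0$ is essentially their argument. Kolomeytsev (2026) gave an example attaining a one-step action-gap exponent, and Wang, Blanchet and Glynn (2026) proved statistical lower bounds for fast regret rates. Johnson, Pike-Burke and Rebeschini (2023) proved iteration lower bounds for policy mirror descent and related updates. Our lower bounds do not restrict the form of the update.

For restricted classes, the usual guarantees bound the regret by a multiple of an approximation error (Kakade and Langford, 2002; Scherrer and Geist, 2014; Bhandari and Russo, 2024). Formula (1) identifies the lower-order gap to the best member of the class. Bad local optima in such classes are well known; see DeWeese and Qu (2026). Jia et al. (2023) proved sample complexity lower bounds for agnostic RL that grow with the horizon, whereas our discount factor is fixed.

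The constructions borrow three devices. Parities come from statistical query lower bounds (Blum et al., 1994; Kearns, 1998). Chains that reveal one link per round come from parallel optimization (Nemirovski, 1994). Hidden random labels on a large state space come from offline RL (Chen and Jiang, 2019; Foster et al., 2022).

Section 2 gives the setting and Section 3 defines the procedures. Section 4 states the results, Section 5 constructs the hard examples, and Section 6 discusses their scope. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Value function and the optimal policy

Consider a Markov decision process (MDP) with finitely many states, finite action sets that may depend on the state, rewards $r(s,a)\in[-1,1]$ and discount factor $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. Let $\nu$ be a reference distribution with full support. All integrals are with respect to $\nu$.

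Write $V^\pi$ and $Q^\pi$ for the value and Q-functions of a stationary policy, and let $\mathcal V(\pi)=\int V^\pi$. Let $\pi^{\rm opt}$ be an optimal policy, and let $\pi^*$ maximize $\mathcal V$ over a compact class $\Pi$. The *regret* and the *excess regret* are

$$
\mathrm{Reg}(\pi)=\mathcal V(\pi^{\rm opt})-\mathcal V(\pi),\qquad \mathcal E(\pi)=\mathcal V(\pi^*)-\mathcal V(\pi).
$$

We make two assumptions throughout.

**(A1)** The transition density $p(s'\mid s,a)$ with respect to $\nu$ is at most a fixed constant $B\ge 3/2$.

**(A2)** The data are $N\ge0$ independent stationary trajectories, each with $T\ge1$ transitions, generated by a known behavior policy.

Shi et al. assume that $\nu(s)$ is bounded away from zero, which implies (A1). That assumption also bounds the number of states, and under a margin condition it bounds all action gaps away from zero. We use (A1) so that the number of states is unrestricted and the exponent $\alpha$ matters.

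### 2.2 Additional notation

Let $w^\pi$ be the density, with respect to $\nu$, of the discounted visitation distribution of $\pi$ started from $\nu$. The distance between two policies is

$$
\|\pi-\pi'\|=\frac12\int\sum_a|\pi(a\mid s)-\pi'(a\mid s)|.
$$

Let $\mathrm{gap}(s)$ be the difference between the two largest entries of $Q^{\pi^{\rm opt}}(s,\cdot)$, with $\mathrm{gap}(s)=\infty$ if $s$ has one action. For $\alpha>0$, put $\beta=\alpha/(1+\alpha)$, so that $1+\beta=(2\alpha+1)/(\alpha+1)$.

### 2.3 The first-order surrogate

The performance difference identity (Kakade and Langford, 2002, Lemma 6.1) is

$$
(1-\gamma)\{\mathcal V(\pi')-\mathcal V(\pi)\}=\int w^{\pi'}(s)\sum_a\{\pi'(a\mid s)-\pi(a\mid s)\}\,Q^\pi(s,a). \tag{2}
$$

Replacing $w^{\pi'}$ by $w^\pi$ gives the surrogate of Schulman et al. (2015), which Shi et al. denote by $\eta_1(\pi',\pi)$. The pair $(Q^\pi,w^\pi)$ determines this surrogate for every $\pi'$.

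## 3 Value Enhancement Procedures

### 3.1 Procedures with $k$ rounds of fits

A *$\tau$-accurate fit* of a policy $\pi$ is any pair $(\widehat Q,\widehat w)$ with

$$
\|\widehat Q-Q^\pi\|_\infty\le\tau,\qquad \|\widehat w-w^\pi\|_\infty\le\tau .
$$

A *procedure* knows the states, actions, rewards, $\nu$ and $\Pi$. It receives the data and an initial policy $\pi_0\in\Pi$. In each of $k\ge1$ rounds it names some stationary policies, which need not lie in $\Pi$, and receives a fit of each. It uses at most $K$ fits in total, where $k\le K<\infty$. It then outputs $\widehat\pi\in\Pi$. Procedures may be randomized and have unlimited computing power.

For a collection of instances, the minimax excess regret is

$$
\mathcal R=\inf_{\text{procedures}}\ \sup\ \mathbb E\,\mathcal E(\widehat\pi).
$$

The supremum is over the instances and over all ways of supplying $\tau$-accurate fits.

### 3.2 Repeated surrogate maximization

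All our upper bounds are attained by the following version of VEPO.

> **Algorithm 1.** For $j=1,\dots,k$, obtain a fit $(\widehat Q,\widehat w)$ of $\pi_{j-1}$. Let $\pi_j$ maximize
> $$\widehat\eta(\pi)=\int\widehat w(s)\sum_a\pi(a\mid s)\widehat Q(s,a)$$
> over $\pi\in\Pi$, subject to $\|\pi-\pi_{j-1}\|\le\delta$. Output $\pi_k$.

We measure the trust region in total variation because a Kullback–Leibler constraint excludes every deterministic policy other than the current one.

## 4 Theory

We study two margin conditions separately.

**(C1)** $\nu\{s:\mathrm{gap}(s)\le t\}\le\bar c\,t^\alpha$ for all $t>0$.

**(C2)** $\mathcal E(\pi)\ge c_0\|\pi-\pi^*\|^{1+1/\alpha}$ for all $\pi\in\Pi$.

Under (A1), Condition (C1) is Condition (C5) of Shi et al., up to constants. Condition (C2) is the conclusion of their Lemma 2, with $\pi^*$ in place of $\pi^{\rm opt}$.

The positive constants $c,C,\delta,\varepsilon_*$ below depend only on $\gamma,\alpha,B,T$ and on $\bar c$ or $c_0$. They do not depend on $k$, $K$, $N$ or the size of the MDP.

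### 4.1 The minimax rate of value enhancement

Define

$$
F(e)=e(\Delta^\beta+e^\alpha),\qquad e_k(x)=\Delta+\tau+x^{(1+\alpha)^{k-1}} .
$$

**Theorem 1.** *Let $0\le\Delta\le\varepsilon\le\varepsilon_*$ and $0<\tau\le\varepsilon$. Over the instances satisfying (C1), $\mathrm{Reg}(\pi^*)\le\Delta$ and $\mathrm{Reg}(\pi_0)\le\varepsilon$,*

$$
c\,F\{e_k(c\varepsilon)\}\ \le\ \mathcal R\ \le\ C\,F\{e_k(C\varepsilon)\}.
$$

*Algorithm 1 attains the upper bound.*

For one round the rate is $\varepsilon\Delta^\beta+\varepsilon^{1+\alpha}$. Its worst case over $\Delta\le\varepsilon$ is $\varepsilon^{(2\alpha+1)/(\alpha+1)}$. Thus the exponent of Shi et al. holds for the excess regret without assuming $\pi^{\rm opt}\in\Pi$, and in that generality no procedure improves it.

When $\Delta=0$, the optimal order of convergence is $1+\alpha$ per round, until the fitting error takes over. Neither memory nor parallel fits raise this order.

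When $\Delta>0$, the rate never falls below $\Delta^{1+\beta}$. This makes precise how fast the approximation error must vanish. For a sample size $n$, excess regret $o(n^{-1/2})$ requires

$$
\Delta=o\big(n^{-(\alpha+1)/(4\alpha+2)}\big).
$$

With enough rounds and accurate enough fits, this condition also suffices. For $\alpha=1$ the threshold is $n^{-1/3}$.

The floor has a simple source. A policy with regret $\Delta$ may act wrongly on a set of mass $\Delta^\beta$ where the gap is $\Delta^{1/(1+\alpha)}$. Those actions can change the visitation density by order $\Delta^\beta$, which reweights a loss of size $\Delta$. A fit at one policy need not reveal this interaction at another.

### 4.2 The cost of passing the floor

The floor does not depend on the class being very large.

**Theorem 2.** *Let $0<\Delta\le\varepsilon_*$ and $0<\tau\le1$. For every procedure there are an instance satisfying (C1), in which every member of $\Pi$ has regret at most $\Delta$, and $\tau$-accurate fits such that*

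$$
\mathbb E\,\mathcal E(\widehat\pi)\ge c\,\Delta^{(2\alpha+1)/(\alpha+1)} .
$$

*The class can be chosen in either of the following ways.*

1. *It has at most $CK/\tau^2$ members.*
2. *It is the class of linear rules $\mathrm{sign}(\vartheta^\top x)$, for state features $x$ of dimension at most $C\tau^{-2}\log(2K)$.*

*If the procedure fits only members of $\Pi$, the bound holds with exact fits and $|\Pi|\le CK$.*

A class with about $2^v$ members, and hence VC dimension at most $v$, can therefore require $c\tau^22^v$ fits. For procedures that stay inside $\Pi$, as VEPO does, evaluating every candidate is optimal up to a constant factor.

One might hope to pass the floor by learning the entire transition law. The policy search step then meets the same exponent. A *linear search* takes a function $G$ and returns a maximizer of $\int\sum_a\pi(a\mid s)G(s,a)$ over $\Pi$, with ties broken arbitrarily. This is weighted classification, the usual way to optimize a surrogate.

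**Theorem 3.** *Let $0<\Delta\le\varepsilon_*$ and $v\ge300$. Consider a randomized algorithm that knows the MDP and $\pi_0\in\Pi$, accesses $\Pi$ through at most $e^{v/32}/4$ linear searches, and outputs a member of $\Pi$. There is an instance satisfying (C1), with $|\Pi|\le2^v$ and every member of $\Pi$ having regret at most $\Delta$, on which its expected excess regret is at least $c\Delta^{(2\alpha+1)/(\alpha+1)}$.*

### 4.3 A margin condition at the best in-class policy

We now drop all assumptions on $\pi^{\rm opt}$ and on the approximation error.

**Theorem 4.** *Let $0<\tau\le\varepsilon\le\varepsilon_*$, and consider the instances satisfying (C2) and $\mathcal E(\pi_0)\le\varepsilon$.*

1. *If $\alpha>1$, then*
$$(c\varepsilon)^{\alpha^k}+c\tau^{1+\alpha}\le\mathcal R\le(C\varepsilon)^{\alpha^k}+C\tau^{1+\alpha},$$
*and Algorithm 1 attains the upper bound.*
2. *If $\alpha<1$, then $\mathcal R=\varepsilon$. The same holds for $\alpha=1$ when $c_0$ is below a positive constant depending on $\gamma$ and $T$.*

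Misspecification thus lowers the optimal order from $1+\alpha$ to $\alpha$. In the second case, returning the initial policy unchanged is exactly minimax, for every finite number of fits.

## 5 Hard Examples

### 5.1 A common construction

Let $X=\{0,1\}^v$, and let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform distribution on $X$. Let $\mathcal U$ be the set of $2^v-1$ nonconstant parity functions. They take values $\pm1$, have mean zero and are orthonormal.

**States.** There are blocks $i=0,\dots,I$. Block $i$ contains:

- two copies $U_i,U_i'$ of $X$, each of mass $m_i$;
- relay sets $R_{i,1},\dots,R_{i,T}$, each consisting of $L$ pairs of states and having mass $\mu_i=2^{-i}/(8T)$.

Mass is uniform within each set. Two further states have mass $1/8$ each. Let $\chi$ equal $+1$ and $-1$ on these two states and zero elsewhere. Their rewards are $\sigma\chi$, where $\sigma\in[0,1]$. A last state holds the remaining mass.

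Actions $\pm1$ are available on $U_i$. Unless stated otherwise, all other states have one action, rewards are zero, and $p(\cdot\mid s,a)\equiv1$.

**Hidden parameters.** Block $i$ has a parameter $\theta_i=(u_i,\phi_{i,1},\dots,\phi_{i,T})$. Here $u_i\in\mathcal U$ is viewed as a function on both $U_i$ and $U_i'$. The function $\phi_{i,t}$ gives opposite signs to the two states of each pair in $R_{i,t}$ and vanishes elsewhere.

**Links.** Each block also has a target function $f_i$, with $|f_i|\le1$ and $\int f_i=0$, that vanishes on all relays. *Link $i$* is the following modification of the transitions:

$$
p(s'\mid s,a)=1+\frac12\times
\begin{cases}
a\,u_i(s)\,\phi_{i,1}(s'), & s\in U_i,\\
\phi_{i,t}(s)\,\phi_{i,t+1}(s'), & s\in R_{i,t},\ t<T,\\
\phi_{i,T}(s)\,f_i(s'), & s\in R_{i,T}.
\end{cases}
$$

These are probability densities with values in $[1/2,3/2]$. We take the behavior policy to be uniform. Its mean action on $U_i$ is zero and $\int\phi_{i,t}=0$, so $\nu$ is stationary. The data therefore have uniform coverage and mix geometrically.

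**Values.** Put $\bar\pi(s)=\sum_a a\,\pi(a\mid s)$ and

$$
y_i(\pi)=\int f_iV^\pi,\qquad q_i(\pi)=\langle\bar\pi|_{U_i},u_i\rangle,\qquad \lambda_i=\frac\gamma2\Big(\frac{\gamma\mu_i}2\Big)^T .
$$

Applying the Bellman equation backward along the relays gives $\int\phi_{i,1}V^\pi=(\gamma\mu_i/2)^Ty_i(\pi)$. Hence

$$
Q^\pi(s,a)=r(s,a)+\gamma\mathcal V(\pi)+a\,u_i(s)\,\lambda_iy_i(\pi),\qquad s\in U_i. \tag{3}
$$

Integrating the Bellman equation over all states then gives

$$
(1-\gamma)\mathcal V(\pi)=\int\sum_a\pi(a\mid s)r(s,a)+\sum_i m_i\,\lambda_iy_i(\pi)\,q_i(\pi). \tag{4}
$$

**The class.** For $z\in\mathcal U^{I+1}$, let $\pi_z$ play $z_i(s)$ on $U_i$, and also on $U_i'$ when that set offers a choice. Let $\Pi$ consist of these policies, and let $\pi_0$ be a fixed member. Then $q_i(\pi_z)=\mathbb I(z_i=u_i)$.

### 5.2 Four families

Put $g=\Delta^{1/(1+\alpha)}$. Let $c_1>0$ be a small constant, chosen before $\varepsilon_*$.

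**Family I: the floor.** Take $I=0$, $\sigma=0$, $m_0=c_1g^\alpha$ and $f_0=u_0\mathbb I_{U_0'}$. On both $U_0$ and $U_0'$ the actions are $-1,0,1$, and action $0$ pays $g$. On $U_0'$, action $a=\pm1$ pays $ag/2$.

The policy that always plays $0$ has $y_0=0$. By (3) it is greedy for its own Q-function, so it is optimal. The gaps are $g$ on $U_0$ and $g/2$ on $U_0'$. Thus (C1) holds for small $c_1$. Since $z$ has mean zero, (4) gives

$$
\mathcal V(\pi_z)=\tfrac12H\lambda_0\,m_0^2\,g\,\langle z,u_0\rangle^2,\qquad \mathcal V(\pi^{\rm opt})=2Hm_0g. \tag{5}
$$

Every member of $\Pi$ has regret at most $2Hc_1\Delta\le\Delta$. Every member with $z\ne u_0$ has excess regret of order $g^{2\alpha+1}=\Delta^{1+\beta}$.

**Family II: one link per round.** Take $I=k$, $\sigma=1$, $f_0=\chi$, and $f_i=\mathbb I_{U_{i-1}}-\mathbb I_{U_{i-1}'}$ for $i\ge1$. Define

$$
h_0=\lambda_0\sigma/4,\qquad h_{i+1}=\lambda_{i+1}m_ih_i,\qquad m_0=c_1\varepsilon,\qquad m_i=c_1h_i^\alpha\quad(0<i<I).
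$$

For the last block, use the following rule.

- If $h_I>g/2$, set $m_I=c_1h_I^\alpha$.
- Otherwise, set $m_I=c_1g^\alpha$ and add an action $0$ on $U_I$ that pays $g$.

In both cases $m_I\ge c(\Delta^\beta+h_I^\alpha)$.

Induction using (3) shows that $\lambda_iy_i(\pi)=h_i\prod_{l<i}q_l(\pi)$. It follows that the optimal policy plays $u_i$ on $U_i$, except that it plays $0$ where that action is available. The gaps are $2h_i$, or at least $g/2$ in the exceptional block.

We have $h_{i+1}\le h_i/2$, and $m_0\le c_1h_0^\alpha$ when $\varepsilon_*$ is small. Summing a geometric series proves (C1) for small $c_1$.

By (4), $\mathcal V(\pi_z)=H\sum_im_ih_i\prod_{l\le i}q_l(\pi_z)$. Thus $\pi^*=\pi_u$. Also $\mathrm{Reg}(\pi^*)\le Hc_1\Delta$ and $\sum_im_ih_i\le3c_1\varepsilon$. For $c_1\le1/(4H)$, this gives $\mathrm{Reg}(\pi^*)\le\Delta$ and $\mathrm{Reg}(\pi_0)\le\varepsilon$. Finally,

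$$
z_I\ne u_I\quad\Longrightarrow\quad\mathcal E(\pi_z)\ge Hm_Ih_I\ge cF(h_I). \tag{6}
$$

**Family III: a signal below the fitting error.** Take $I=0$, $f_0=\chi$ and $\sigma=\zeta$. Here $\zeta=c_2\tau$, with $c_2\le1$ fixed in Lemma 2. Put $h_0=\lambda_0\sigma/4$ and apply the last-block rule above. The same calculations give (C1), both regret bounds and (6). Now $h_I$ is of order $\tau$.

**Family IV: an in-class margin, for $\alpha>1$.** Take $I=k$, $\sigma=\varepsilon^{1/(1+\alpha)}$, $f_0=\chi$, and $f_i=u_{i-1}\mathbb I_{U_{i-1}'}$ for $i\ge1$. On each $U_i'$ the actions are $\pm1$, and action $a$ pays $a$. Define

$$
h_0=\lambda_0\sigma/4,\qquad m_i=c_1h_i^\alpha,\qquad h_{i+1}=\lambda_{i+1}m_i .
$$

Then $m_{i+1}\le m_i/2$. With the convention $q_{-1}=1$, (4) gives

$$
\mathcal V(\pi_z)=H\sum_im_ih_i\,q_{i-1}(\pi_z)\,q_i(\pi_z). \tag{7}
$$

Thus $\pi^*=\pi_u$, and $\mathcal E(\pi_0)\le2Hm_0h_0\le\varepsilon$. If $i$ is the first index with $z_i\ne u_i$, then

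$$
\|\pi_z-\pi^*\|\le2m_i,\qquad \mathcal E(\pi_z)\ge Hm_ih_i=Hc_1^{-1/\alpha}m_i^{1+1/\alpha}.
$$

So (C2) holds for small $c_1$.

## 6 Discussion

Among procedures based on fitted Q-functions and visitation distributions, the surrogate update of Shi et al. cannot be improved in rate. Its progress is limited by the number of rounds, the fitting error and the approximation error, in the combination given by (1).

The results have three limits. First, we treat the fits as inputs with uniform error $\tau$. We do not derive rates for particular nuisance estimators.

Second, the lower-bound constants decrease with the trajectory length $T$. For procedures that use the data only through the fits, this is immaterial, since one may take $N=0$ and $T=1$. We make no claim that is uniform in $T$ for procedures that reweight long trajectories.

Third, VEPO also fits *conditional* visitation distributions and ratios, which it uses to estimate the surrogate and the constraint. A method that uses them as a full transition model has more information than our fits provide. Theorems 1, 2 and 4 do not cover such a method, although Theorem 3 does if its policy search is linear. It would be useful to identify structured policy classes for which a nonlinear search passes the floor efficiently.

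## Appendix A. Technical Lemmas

We use one elementary bound twice. Suppose $P$ is a transition density bounded by $B$ and $x(s')=\gamma\int x(s)P(s'\mid s)+\varrho(s')$. Then $\|x\|_1\le H\|\varrho\|_1$, and therefore

$$
\|x\|_\infty\le(1+BH)\|\varrho\|_\infty. \tag{8}
$$

### A.1 Perturbation bounds

Let $\ell_\pi(s)=V^{\pi^{\rm opt}}(s)-\sum_a\pi(a\mid s)Q^{\pi^{\rm opt}}(s,a)\ge0$.

**Lemma 1.** *For all policies $\pi,\pi'$:*

- *(a) $1-\gamma\le w^\pi\le B$ and $(1-\gamma)\mathrm{Reg}(\pi)=\int w^\pi\ell_\pi$.*
- *(b) $\|w^\pi-w^{\pi'}\|_\infty+\|Q^\pi-Q^{\pi'}\|_\infty\le C\|\pi-\pi'\|$.*
- *(c) $\|Q^{\pi^{\rm opt}}-Q^\pi\|_\infty\le B\,\mathrm{Reg}(\pi)$.*
- *(d) Under (C1), $\|\pi-\pi^{\rm opt}\|\le(\bar c+1)\mathrm{Reg}(\pi)^\beta$.*

*Proof.* Write $p^\pi(s'\mid s)=\sum_a\pi(a\mid s)p(s'\mid s,a)$. Then

$$
w^\pi(s')=1-\gamma+\gamma\int w^\pi(s)\,p^\pi(s'\mid s).
$$

This equation and (2) give (a).

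For (b), subtract the equations for $w^\pi$ and $w^{\pi'}$ and apply (8), with $\|\varrho\|_\infty\le2B^2\|\pi-\pi'\|$. Subtracting the Bellman equations gives

$$
\|Q^\pi-Q^{\pi'}\|_\infty\le\gamma\|Q^\pi-Q^{\pi'}\|_\infty+2BH\|\pi-\pi'\|.
$$

For (c), use $Q^{\pi^{\rm opt}}-Q^\pi=\gamma\int p\,(V^{\pi^{\rm opt}}-V^\pi)$ and $V^{\pi^{\rm opt}}\ge V^\pi$.

Part (d) is Lemma 2 of Shi et al. in our notation. Splitting the states according to whether the gap exceeds $t$ gives $\|\pi-\pi^{\rm opt}\|\le\bar ct^\alpha+t^{-1}\int\ell_\pi$. By (a), $\int\ell_\pi\le\mathrm{Reg}(\pi)$. Take $t=\mathrm{Reg}(\pi)^{1/(1+\alpha)}$, or let $t\to0$ if the regret is zero. ∎

### A.2 The last pattern remains hidden

**Lemma 2.** *In any of the four families, draw $\theta_0,\dots,\theta_I$ independently and uniformly. Let $\zeta=c_2\tau$, for a sufficiently small $c_2$ depending on $\gamma$. For every procedure there are $\tau$-accurate fits under which its output $\pi_z$ satisfies*

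$$
\Pr(z_I=u_I)\le\frac{6K(I+1)\zeta^{-2}+1}{2^v-1}+o(1)\qquad\text{as }L\to\infty .
$$

*Proof.* Let $M$ be the true MDP. Let $M_j$ keep links $0,\dots,j-1$ and replace the densities of all other links by $1$. It depends only on $\theta_{<j}$.

Put $j(t)=t$ in Families II and IV, and $j(t)=0$ in Families I and III. In every family $j(0)=0$ and $j(k)=I$. In the *ideal run*, the procedure receives the true data, but its fits in round $t$ are the exact pairs $(Q^\pi,w^\pi)$ of $M_{j(t)}$.

**Step 1. The data do not reveal later patterns.** Fix $j$ and condition on $\theta_{<j}$ and $u_j,\dots,u_I$. We show that the law of the data is within $N^2(T+1)^2/L$, in total variation, of its law under $M_j$.

Call a data set *collision-free* if no relay pair is visited twice. Fix such a data set. Its likelihood ratio between $M$ and $M_j$ is a product of factors $1+\xi$, one for each transition of a removed link. Each $\xi$ contains one or two relay signs. The signs at the visited relay states of these links are independent and uniform.

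Expand the product. A nonconstant monomial has nonzero mean only if each of its relay signs occurs twice. A sign can occur only in the transition entering its state and in the transition leaving it. The monomial must therefore contain a complete passage

$$
U_i\to R_{i,1}\to\cdots\to R_{i,T}\to\operatorname{supp}f_i .
$$

This takes $T+1$ transitions, and a trajectory has only $T$. So the averaged likelihood ratio is $1$.

The two laws thus agree on collision-free data sets. Under $M_j$, densities are at most $3/2$ and each relay pair has mass at most $1/L$. A union bound over pairs of visits proves the claim.

**Step 2. The ideal fits are accurate for uninformed policies.** Call $\pi$ *uninformed about block $i$* if $|\langle\pi(a\mid\cdot),u_i\rangle|\le\zeta$ for every action $a$, on both $U_i$ and $U_i'$. Suppose $\pi$ is uninformed about all blocks $i\ge j(t-1)$. Put $j=j(t)$, and let $V_j,Q_j,w_j$ be the functions of $\pi$ in $M_j$.

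We first check that $|\int f_iV_j|\le2\zeta$ for every removed link $i\ge j$.

- In Family I, the integral is $m_0g\langle\pi(0\mid\cdot)+\bar\pi/2,\,u_0\rangle$, computed on $U_0'$.
- In Family II, it is zero for $i>j$. For $i=j$, its absolute value is at most $m_{j-1}h_{j-1}|q_{j-1}(\pi)|$.
- In Family III, it is $\sigma/4=\zeta/4$.
- In Family IV, it is $m_{i-1}\langle\bar\pi,u_{i-1}\rangle$, computed on $U_{i-1}'$.

The function $V_j$ is constant on the relays of removed links, so $\int\phi_{i,l}V_j=0$ for those links. The Bellman residual of $Q_j$ in $M$ therefore vanishes except on the sets $R_{i,T}$ with $i\ge j$. There it equals $(\gamma/2)\phi_{i,T}\int f_iV_j$. Hence $\|Q^\pi-Q_j\|_\infty\le H\zeta$.

Similarly, $w_j=1$ on $U_i$ and on the relays of every removed link, because no retained link modifies the density of transitions into these sets. The residual of $w_j$ in the visitation equation of $M$ is therefore

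$$
\frac\gamma2\sum_{i\ge j}m_i\,q_i(\pi)\,\phi_{i,1}.
$$

The summands have disjoint supports, so this residual is at most $\zeta$ in absolute value. By (8), $\|w^\pi-w_j\|_\infty\le(1+3H/2)\zeta$. Both errors are at most $\tau$ if $c_2=1/(3H)$.

**Step 3. The policies in the ideal run are uninformed.** The policies named in round $t$ are functions of the data, $\theta_{<j(t-1)}$ and the procedure's own randomness. By Step 1, up to total variation $o(1)$, they are independent of all $u_i$ with $i\ge j(t-1)$.

For a fixed $h:X\to[0,1]$, Bessel's inequality gives $\sum_{u\in\mathcal U}\langle h,u\rangle^2\le1$. Hence

$$
\Pr\{|\langle h,u_i\rangle|>\zeta\}\le\zeta^{-2}/(2^v-1).
$$

There are at most $6K(I+1)$ such events. Likewise, the ideal output is a function of the data, $\theta_{<I}$ and the procedure's randomness. It has $z_I=u_I$ with probability at most $1/(2^v-1)+o(1)$.

Now supply the ideal fit whenever it is $\tau$-accurate, and the exact fit otherwise. By Step 2, the actual and ideal runs coincide outside the events just counted. ∎

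## Appendix B. Proofs

The constants $c$ and $C$ may differ between occurrences.

### B.1 Proof of Theorem 1

**Step 1. A coarse bound for one update.** Let $\pi\in\Pi$ be the current policy and $\pi^+$ its update. Put $e=\mathrm{Reg}(\pi)+\tau$, and suppose $e$ is below a small constant. Then $\widehat w\in[(1-\gamma)/2,\,2B]$. Also $\|\pi^*-\pi\|\le Ce^\beta\le\delta$ by Lemma 1(d), so $\pi^*$ is feasible.

Define $\widehat D(\pi')=\widehat\eta(\pi^{\rm opt})-\widehat\eta(\pi')$. Then $\widehat D(\pi^+)\le\widehat D(\pi^*)$. Replacing $\widehat Q$ by $Q^{\pi^{\rm opt}}$ and using Lemma 1(c) and (d), we obtain, for every $\pi'$,

$$
\Big|\widehat D(\pi')-\int\widehat w\,\ell_{\pi'}\Big|\le Ce\,\mathrm{Reg}(\pi')^\beta. \tag{9}
$$

By Lemma 1(a), $\int\widehat w\,\ell_{\pi'}$ lies between two constant multiples of $\mathrm{Reg}(\pi')$. Since $\mathrm{Reg}(\pi^*)\le\mathrm{Reg}(\pi^+)$, it follows that $\mathrm{Reg}(\pi^+)\le C\,\mathrm{Reg}(\pi^*)+Ce\,\mathrm{Reg}(\pi^+)^\beta$. Therefore

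$$
\mathrm{Reg}(\pi^+)\le C\{\mathrm{Reg}(\pi^*)+e^{1+\alpha}\}. \tag{10}
$$

In particular, both $\pi^+$ and $\pi^*$ have regret at most $Ce$.

**Step 2. The excess regret after one update.** Let $\pi'$ be either of these two policies. By Lemma 1(b) and (d), $\|\widehat w-w^{\pi'}\|_\infty\le Ce^\beta$. Hence

$$
\Big|\int(\widehat w-w^{\pi'})\,\ell_{\pi'}\Big|\le Ce^\beta\,\mathrm{Reg}(\pi')\le Ce\,\mathrm{Reg}(\pi')^\beta .
$$

With (9) and Lemma 1(a), this gives

$$
|\widehat D(\pi')-(1-\gamma)\mathrm{Reg}(\pi')|\le Ce\,\mathrm{Reg}(\pi')^\beta.
$$

Apply this bound to both policies, and use $\widehat D(\pi^+)\le\widehat D(\pi^*)$ and (10):

$$
\mathcal E(\pi^+)\le Ce\,\mathrm{Reg}(\pi^+)^\beta\le CF(e). \tag{11}
$$

**Step 3. Iteration.** Let $x_j=\mathrm{Reg}(\pi_j)+\tau$. By (10), $x_j\le C_1\max\{\Delta+\tau,\,x_{j-1}^{1+\alpha}\}$ for some $C_1\ge1$. Put $C_2=C_1^{1/\alpha}$. For small $\varepsilon_*$, induction gives

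$$
C_2x_j\le\max\big\{C_1C_2(\Delta+\tau),\ (2C_2\varepsilon)^{(1+\alpha)^j}\big\}.
$$

This also keeps every $x_j$ small enough for Step 1. Applying (11) with $e=x_{k-1}$ proves the upper bound.

**Step 4. The lower bound.** Choose $v$, and then $L$, so that the probability in Lemma 2 is at most $1/2$. Average over the hidden parameters. Families I, II and III respectively give

$$
\mathcal R\ge c\Delta^{1+\beta}\ge\tfrac c2F(\Delta),\qquad \mathcal R\ge cF(h_k),\qquad \mathcal R\ge cF(\tau).
$$

Family I is not needed if $\Delta=0$.

In Family II, $h_1$ is a constant multiple of $\varepsilon$. For $1\le i<k$,

$$
\log(1/h_{i+1})\le(1+\alpha)\log(1/h_i)+C(i+1).
$$

Since $\sum_i(i+1)(1+\alpha)^{-i}<\infty$, we obtain $h_k\ge(c\varepsilon)^{(1+\alpha)^{k-1}}$.

Finally, $F$ is increasing and $F(3x)\le3^{1+\alpha}F(x)$. The largest of the three bounds is therefore at least $cF\{e_k(c\varepsilon)\}$. ∎

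### B.2 Proof of Theorem 2

Use Family I. In Lemma 2 it suffices to take $2^v$ of order $K/\tau^2$. With (5), this proves the first case.

For linear rules, replace $X$ by $\{\pm\mathbf e_1,\dots,\pm\mathbf e_v\}\subset\mathbb R^v$, where the $\mathbf e_l$ are the coordinate vectors. Replace $\mathcal U$ by all odd functions from $X$ to $\{\pm1\}$. These are exactly the rules $\mathrm{sign}(\vartheta^\top x)$ with no zero coordinate in $\vartheta$. They have mean zero, so (5) and Steps 1 and 2 of Lemma 2 are unchanged.

In Step 3, Hoeffding's inequality now gives $\Pr\{|\langle h,u_0\rangle|>\zeta\}\le2e^{-2v\zeta^2}$. Take $v$ of order $\tau^{-2}\log(2K)$ and $L$ large. With probability at least $1/2$, all the fitted policies and the output are uninformed. The output then has $|\langle z,u_0\rangle|\le2\zeta\le2/3$, and (5) gives the bound.

For the last assertion, return to parities. If $z\ne u_0$, then $\pi_z$ is uninformed with $\zeta=0$, so its ideal fit is exact. The ideal run fits or outputs $\pi_{u_0}$ with probability at most $(K+1)/(2^v-1)+o(1)$. Thus $2^v$ of order $K$ suffices. ∎

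### B.3 Proof of Theorem 3

Use the version of Family I with odd patterns from Appendix B.2, and identify a pattern with $z\in\{\pm1\}^v$. Fix $u_0=(1,\dots,1)$ and any relay signs. Change the reward of $a=\pm1$ on $U_0'$ to $-ag/2$. The optimal policy and the gaps are unchanged. With $\bar z=v^{-1}\sum_lz_l$, (4) gives

$$
\mathcal V(\pi_z)=-\tfrac12H\lambda_0\,m_0^2\,g\,\bar z^{\,2}.
$$

Every $\pi_z$ has regret at most $3Hm_0g\le\Delta$.

Let $\Pi_0=\{\pi_z:|\bar z|\ge1/4\}$ and fix $\pi_0\in\Pi_0$. Draw $z^*$ uniformly from $\{\pm1\}^v$, and set $\Pi=\Pi_0\cup\{\pi_{z^*}\}$.

On these policies, a linear objective has the form $\sum_lG_lz_l$ plus a constant. Suppose that $|\bar z^*|\le1/8$ and that $G_lz_l^*\le0$ for at least $3v/8$ indices. At least $3v/16$ of those indices share the same value of $z_l^*$. Flipping them does not decrease the objective, and it changes the mean by at least $3/8$. The resulting policy lies in $\Pi_0$. So the search may return a fixed maximizer over $\Pi_0$.

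Run the algorithm with all searches answered from $\Pi_0$. Its objectives and output are then independent of $z^*$. By Hoeffding's inequality:

- each objective fails the counting condition with probability at most $e^{-v/32}$;
- $\Pr(|\bar z^*|>1/8)\le2e^{-v/128}$.

The output equals $\pi_{z^*}$ with probability at most $2^{-v}$. The total failure probability is at most $1/4+2e^{-v/128}+2^{-v}<1/2$.

Outside these events, the run is a valid run on $\Pi$ and its output lies in $\Pi_0$. Its excess regret is then at least

$$
\tfrac12H\lambda_0m_0^2g\,\big(\tfrac1{16}-\tfrac1{64}\big)\ge c\Delta^{1+\beta}.
$$

Averaging over $z^*$ finishes the proof. ∎

### B.4 Proof of Theorem 4

**Step 1. The upper bound for $\alpha>1$.** Let $\pi^+$ be the update of $\pi$. Put $\rho=\|\pi-\pi^*\|$ and $\rho^+=\|\pi^+-\pi^*\|$, and suppose $\rho\le\delta$. Then $\pi^*$ is feasible and $\rho^+\le2\delta$. By (2),

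$$
(1-\gamma)\mathcal E(\pi^+)=\int w^{\pi^+}\sum_a(\pi^*-\pi^+)\,Q^{\pi^*}.
$$

The same integral with $\widehat w$ and $\widehat Q$ in place of $w^{\pi^+}$ and $Q^{\pi^*}$ is nonpositive. Subtracting it and using Lemma 1(b) gives

$$
\mathcal E(\pi^+)\le C(\rho^++\rho+\tau)\,\rho^+ .
$$

Since $1+1/\alpha<2$, Condition (C2) implies $C(\rho^+)^2\le\mathcal E(\pi^+)/2$ when $\delta$ is small. It also gives $\rho^+\le C\mathcal E(\pi^+)^\beta$ and $\rho\le C\mathcal E(\pi)^\beta$. Therefore

$$
\mathcal E(\pi^+)\le C(\rho+\tau)^{1+\alpha}\le C_1\max\{\mathcal E(\pi)^\alpha,\ \tau^{1+\alpha}\}
$$

for some $C_1\ge1$. With $C_2=C_1^{1/(\alpha-1)}$ and small $\varepsilon_*$, induction gives

$$
C_2\,\mathcal E(\pi_j)\le\max\big\{(C_2\varepsilon)^{\alpha^j},\ C_1C_2\tau^{1+\alpha}\big\}.
$$

By (C2), this also maintains $\rho\le\delta$ at every step.

**Step 2. The lower bound for $\alpha>1$.** In Family IV, $\log(1/h_{i+1})\le\alpha\log(1/h_i)+C(i+1)$. Hence $h_k\ge(ch_0)^{\alpha^k}$. Lemma 2 and (7) give

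$$
\mathcal R\ge\tfrac12Hm_kh_k=\tfrac12Hc_1h_k^{1+\alpha}\ge(c\varepsilon)^{\alpha^k}.
$$

Next use Family III with $\Delta=0$. Every suboptimal member of $\Pi$ is at distance $m_0/2$ from $\pi^*$ and has excess regret $Hm_0h_0=Hc_1^{-1/\alpha}m_0^{1+1/\alpha}$. So (C2) holds for small $c_1$, and Lemma 2 gives $\mathcal R\ge c\tau^{1+\alpha}$. Combining the two bounds proves the first part.

**Step 3. The case $\alpha\le1$.** Use the construction of Family I with $g=1$, and choose $m_0$ so that $H\lambda_0m_0^2/2=\varepsilon$. By (5), every member of $\Pi$ other than $\pi^*$ has excess regret exactly $\varepsilon$. Its distance from $\pi^*$ is $m_0$. Condition (C2) therefore becomes

$$
c_0\le\tfrac12H\lambda_0\,m_0^{1-1/\alpha}.
$$

For $\alpha<1$, this holds when $\varepsilon_*$ is small. For $\alpha=1$, it holds when $c_0\le H\lambda_0/2$.

By Lemma 2, the probability of outputting $\pi^*$ can be made arbitrarily small. Hence $\mathcal R\ge\varepsilon$. Returning $\pi_0$ shows that $\mathcal R\le\varepsilon$. ∎
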